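\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Nonadditive Coding Theorems for the Generalized Information Bottleneck on Poisson Channels with Mean-Field Crosstalk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized mutual information $I_q$ of Tsallis statistics, in its divergence form, is identified with an optimal rate of reliable communication. A finite channel is read by photon counting in the wideband limit. The counts from each letter spread over $\mathbb R^d$ with density $|r|^{-\eta}$, against a uniform background of stray counts fed by the entire codeword. For $q=d/\eta\in(1,2)$, the capacity is proven to equal an explicit constant times $\sup I_q$. For codewords of a prescribed positive rational composition, the capacity region of a two-receiver version is given exactly by the tradeoff of the generalized information bottleneck (gIB) method, and the nonadditive rate distortion function gives the capacity of a distortion ball. For $0<q<1$, with a neighborhood of the origin removed, the same formulas hold for \textit{weak-secrecy} rates, asymptotically as the crosstalk vanishes. Finally, general gain profiles are considered. Whenever the normalized capacities of the noiseless channels converge, for strong or for weak crosstalk, their limit is proven to be a Tsallis logarithm. Its parameter satisfies $1\le q\le2$ for ordinary rates and $0\le q\le1$ for secrecy rates.
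\end{abstract}

\section{Introduction}

The variational problems of information theory owe their standing to coding theorems. The maximum of the mutual information is the largest rate of reliable transmission, and its constrained minimum is the rate distortion (RD) function [1]. The information bottleneck (IB) method of Tishby, Pereira, and Bialek [2] weighs the \textit{compression information} $I(X;\tilde X)$ against the \textit{relevant information} $I(\tilde X;Y)$ under the Markov condition $\tilde X\leftrightarrow X\leftrightarrow Y$. It also has a coding theorem. Its tradeoff is the conditional entropy bound of Witsenhausen and Wyner [3], which describes the capacity region of a degraded broadcast channel [4].

The nonadditive statistics of Tsallis [5] extends Boltzmann-Gibbs-Shannon (B-G-S) statistics and is often proposed for systems with long-range interactions. Venkatesan and Plastino have built on it a generalized RD theory [6] and a generalized IB (gIB) method [7]. Both employ the generalized mutual information (GMI)
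\begin{equation}\label{gmi}
I_q(X;Y)=\frac1{q-1}\Big[\sum_{x,y}p(x,y)^q\big(p(x)p(y)\big)^{1-q}-1\Big],
\end{equation}
and the gIB method minimizes the Lagrangian
\begin{equation}\label{lag}
L^q_{gIB}[p(\tilde x|x)]=I_q(X;\tilde X)-\beta I_q(\tilde X;Y).
\end{equation}
A footnote in [7] records that a nonadditive channel coding theorem is lacking. Without one, it is not known what these quantities count, or how the nonadditivity parameter $q$ is to be read off a physical system.

Earlier studies of nonadditive capacities and coding [8--13] begin by postulating a generalized information measure or code length. Generalized informations also yield converse bounds [14], and the related R\'enyi quantities govern exponential length costs and error exponents [15,16]. In particular, the R\'enyi divergence of two Poisson processes is the Tsallis divergence of their intensities [17]. Generalized bottlenecks have been studied as optimization, estimation, and decision problems [18--20]. No earlier work appears to identify $\sup I_q$, or the minimum of (\ref{lag}), with an optimal rate under the ordinary criterion of vanishing error probability for a continuum of values of $q$.

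This paper provides such an identification for one family of channels. A finite channel $W$ is read by counting photons. The direct counts spread over a detector according to a gain profile $g(r)$. Stray counts of intensity $\sigma$ carry letters from randomly chosen positions of the codeword, so that all letters interact through a mean field. No deformed quantity enters the channel law or the definition of a code. For $g(r)=|r|^{-\eta}$ on $\mathbb R^d$ with $d/2<\eta<d$, the wideband capacity in nats per unit time is shown to be
\begin{equation}\label{intro}
C(W)=\frac{\pi\,\omega_d\,\sigma^{1-q}}{|\sin\pi q|}\;\sup_{p(x)}I_q(X;Y),\qquad q=\frac d\eta ,
\end{equation}
where $\omega_d$ is the volume of the unit ball. For a prescribed positive rational composition, (\ref{lag}) traces the boundary of a broadcast capacity region (Theorem 2). The range $0<q<1$, in which the variational calculus of [7] is carried out, governs secrecy rates in the limit of weak crosstalk (Theorem 4). Within this family of channels, no scaling limit other than the Tsallis one is possible (Theorem 3).

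The tools are classical. The wideband limit follows the theory of Poisson channels and their broadcast and wiretap versions [21--23]. The codes combine superposition with wiretap randomization [4,24], and hiding genuine symbols among spurious ones is Rivest's chaffing [25]. Powers are expressed as mixtures of logarithms through a Stieltjes integral, a device familiar from operator convexity [26]. Obtaining Tsallis statistics by mixing B-G-S statistics is also the idea behind superstatistics [27]. The limit theorems rest on the regular variation theory of Karamata and de Haan [28]. The contributions here are the channel, the identification of its rates with the GMI on both sides of $q=1$, and the classification of the limits.

\section{Tsallis Entropies and Deformed Logarithms}

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $H$ and $I$ without subscripts denote B-G-S quantities in nats. The \textit{additive duality} is $q^*=2-q$, and
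\begin{equation}
\ln_{q^*}(x)=\frac{x^{q-1}-1}{q-1},\qquad S_{q^*}(X)=\frac{1-\sum_xp(x)^{q^*}}{q^*-1}=I_q(X;X).
\end{equation}
The values at $q=1$ are defined by continuity.\footnote{A second GMI, $S_q(X)+S_q(Y)-S_q(X,Y)$, is used for $q>1$ in [7,8,11]. For independent variables it equals $(q-1)S_q(X)S_q(Y)$. It is therefore positive on some useless channels and cannot be a rate of communication. Only (\ref{gmi}) is used here.}

In this paper, a \textit{deformed logarithm} is a smooth function $\Lambda$ on $(0,\infty)$ with the following properties: $\Lambda(1)=0$; $\Lambda'$ is positive and nonincreasing; and $x^2\Lambda'(x)$ is nondecreasing and tends to $0$ as $x\to0$. For $0<q\le2$, $\ln_{q^*}$ is an example. Integration of $\Lambda'(v)\le x_0^2\Lambda'(x_0)/v^2$ yields
\begin{equation}\label{small}
|x\Lambda(x)|\le x_0^2\Lambda'(x_0)+x|\Lambda(x_0)|,\qquad 0<x\le x_0\le1 .
\end{equation}
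Hence $f(x)=x\Lambda(x)$ extends continuously by $f(0)=0$. It is convex, since $f''=(x^2\Lambda')'/x$. For an arbitrary random variable $T$, define
\begin{equation}
I_\Lambda(T;Y)=\mathbb E\sum_{y:\,p(y)>0}p(y)\,f\Big(\frac{p(y|T)}{p(y)}\Big).
\end{equation}
This is the $f$-divergence between the joint law and the product of the marginals. It is thus symmetric and obeys the data processing inequality. For $\Lambda=\ln_{q^*}$ it is the GMI (\ref{gmi}).

Let $p(x,y)=P(x)W(y|x)$. Let $\Delta(x,\tilde x)\ge0$ be a finite distortion measure on a finite reproduction alphabet, and assume throughout that $D>\sum_xP(x)\min_{\tilde x}\Delta(x,\tilde x)$. Define
\begin{align}
C_\Lambda(W)&=\sup_PI_\Lambda(X;Y),\qquad
R_\Lambda(D)=\min_{\mathbb E\Delta(X,\tilde X)\le D}I_\Lambda(X;\tilde X),\\
\mathcal B_\Lambda&=\bigcup_{T\leftrightarrow X\leftrightarrow Y}\big\{(R_1,R_2):\ 0\le R_1\le I_\Lambda(X;X)-I_\Lambda(X;T),\ \ 0\le R_2\le I_\Lambda(T;Y)\big\}.
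\end{align}
Both $I_\Lambda(X;T)$ and $I_\Lambda(T;Y)$ are averages of continuous functions of the posterior $p(\cdot|T)$. By Carath\'eodory's theorem, finite $T$ suffice, and $\mathcal B_\Lambda$ is compact and convex. For $\Lambda=\ln_{q^*}$ these objects are written $C_q$, $R_q$, and $\mathcal B_q$. Thus $R_q$ is the RD function of [6]. The upper boundary of $\mathcal B_q$ is the \textit{relevance-compression curve} of (\ref{lag}), with the compression axis reflected. Convergence of regions refers to the Hausdorff distance.

\textbf{Lemma 1:} Let $\lambda_\sigma$ be deformed logarithms with $\lambda_\sigma'(1)=1$ and $\lambda_\sigma'(x)\to x^{q-2}$ for every $x>0$, where $0<q\le2$. Then $C_{\lambda_\sigma}(W)\to C_q(W)$. For fixed $P$, also $I_{\lambda_\sigma}(X;X)\to S_{q^*}(X)$, $R_{\lambda_\sigma}(D)\to R_q(D)$, and $\mathcal B_{\lambda_\sigma}\to\mathcal B_q$.

\textbf{Proof:} The derivatives are monotone, so $\lambda_\sigma\to\ln_{q^*}$ uniformly on compact subsets of $(0,\infty)$. By (\ref{small}), the supremum of $|x\lambda_\sigma(x)|$ over $(0,x_0]$ has upper limit at most $x_0^q+x_0|\ln_{q^*}x_0|$, which vanishes with $x_0$. Hence $x\lambda_\sigma(x)\to x\ln_{q^*}x$ uniformly on bounded intervals. For fixed $P$ and $W$, the ratios $p(x|T)/p(x)$ and $p(y|T)/p(y)$ are bounded. The informations therefore converge uniformly in $T$. This proves the last three assertions and gives $\liminf C_{\lambda_\sigma}\ge C_q$.

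For the reverse bound, let $P$ be arbitrary and put $\rho=p(x,y)/(p(x)p(y))$. Then
\[
I_{\lambda_\sigma}(X;Y)-I_q(X;Y)=\sum_{p(x,y)>0} p(x,y)\,[\lambda_\sigma(\rho)-\ln_{q^*}\rho].
\]
If $q=2$, every term is nonpositive by concavity. If $q<2$, the terms with $\rho\le K$ contribute $o(1)$, uniformly in $P$. For $\rho>K$, concavity gives
\[
\lambda_\sigma(\rho)-\ln_{q^*}\rho\le|\lambda_\sigma(K)-\ln_{q^*}K|+\rho\,\lambda'_\sigma(K).
\]
Since $p(x,y)\rho=p(x|y)p(y|x)\le1$, these terms contribute at most $|\mathcal X||\mathcal Y|K^{q-2}+o(1)$. Now let $K\to\infty$. \hfill$\square$

\section{Generalized Information Bottleneck Coding Theorem}

\subsection{The crosstalk channel}

The \textit{detector} is a Borel set $\Omega\subseteq\mathbb R^d$ with a nonzero sigma-finite measure $dr$. The \textit{gain profile} is a measurable function $g:\Omega\to(0,\infty)$ with $\int\min(g,g^2)\,dr<\infty$. The \textit{crosstalk level} is $\sigma>0$.

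A word $x^n$ occupies $n$ slots of duration $\delta$. Each count has a time, a position $r$, and a letter $y$. Given $x^n$, the counts of the different slots are independent Poisson processes on $[0,\delta]\times\Omega\times\mathcal Y$. The intensity in slot $i$ is
\begin{equation}\label{chan}
g(r)\,W(y|x_i)+\frac{\sigma}{n}\sum_{j=1}^nW(y|x_j).
\end{equation}
The first term produces the \textit{direct} counts and the second the \textit{stray} counts. A \textit{plain} observer sees all counts. A \textit{tagged} observer is also told which counts are direct.

The channel (\ref{chan}) has memory. However, on the words of any one composition $P$ it acts as a memoryless channel whose stray letters have law $PW$. The single-slot quantities below refer to this memoryless channel, with input $X\sim P$.

Let $B$ denote the observation of the receiver and $E$ that of an eavesdropper. Two modes are treated together.
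\begin{itemize}
\item In the \textit{open mode}, $B$ is the plain observation and $E$ is constant.
\item In the \textit{secret mode}, $B$ is the tagged observation and $E$ is the plain one. In this mode it is assumed that $\int g\,dr<\infty$.
\end{itemize}
In both modes, $E$ is a function of $B$.

\subsection{The coding problems}

Messages are independent and uniform, and encoders may randomize. A message with $e^{n\delta R}$ values has rate $R$. Rates are achievable if the average error probabilities vanish, and the leakage conditions below hold, along a sequence of lengths $n\to\infty$. The leakage conditions are vacuous in the open mode.
\begin{enumerate}
\item[(i)] \textit{Transmission.} One message $M$ is sent over (\ref{chan}), with $I(M;E^n)=o(n)$ and no restriction on the words. The supremum of the achievable rates is $C^\delta(W)$.
\item[(ii)] \textit{Bottleneck.} All words have a prescribed composition $P$ with positive rational entries. Receiver 1 observes $B_1^n$, given by (\ref{chan}) with the identity channel in place of $W$, and decodes $M_1$. Receiver 2 observes $B_2^n$, given by (\ref{chan}) with $W$, and decodes $M_2$. It is required that $I(M_1;E_1^n|M_2)=o(n)$ and $I(M_2;E_2^n)=o(n)$. The closure of the set of achievable pairs is $\mathcal R^\delta$.
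\item[(iii)] \textit{Distortion ball.} Only $M_1$ is sent, with $I(M_1;E_1^n)=o(n)$. All words have composition $P$ as in (ii), and satisfy $\sum_i\Delta(x_i,\tilde x_i)\le nD$ for one word $\tilde x^n$ chosen with the code. The supremum of the achievable rates is $G^\delta(D)$.
\end{enumerate}
The \textit{wideband limits} of these quantities as $\delta\to0$ are denoted by $C(W)$, $\mathcal R$, and $G(D)$. Their existence is part of Theorem 1.

\subsection{Information per unit time}

Let $V(t)$ be the measure of $\{r:g(r)>t\}$. Define
\begin{equation}\label{a}
a(\sigma)=\begin{cases}
\displaystyle\int_\Omega\Big[g-\sigma\ln\Big(1+\frac g\sigma\Big)\Big]dr=\int_0^\infty\frac{tV(t)}{\sigma+t}\,dt&\text{(open mode)},\\[3mm]
\displaystyle\int_\Omega\sigma\ln\Big(1+\frac g\sigma\Big)dr=\int_0^\infty\frac{\sigma V(t)}{\sigma+t}\,dt&\text{(secret mode)},
\end{cases}
\end{equation}
and
\begin{equation}\label{Lam}
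\Lambda_\sigma(x)=\int_1^xa(\sigma/v)\,\frac{dv}v .
\end{equation}
The assumptions on $g$ make $a(\sigma)$ finite and positive. The derivative is
\begin{equation}\label{der}
\Lambda_\sigma'(x)=\int_0^\infty\frac{tV(t)}{\sigma+xt}\,dt\quad\text{(open)},\qquad
\Lambda_\sigma'(x)=\int_0^\infty\frac{\sigma V(t)}{x(\sigma+xt)}\,dt\quad\text{(secret)}.
\end{equation}
It follows that $\Lambda_\sigma$ is a deformed logarithm in both modes.

\textbf{Lemma 2:} There is a function $\varepsilon(\delta)$, tending to $0$ with $\delta$ and depending only on the detector, $g$, $\sigma$, and $|\mathcal X|$, such that for all $P$, all $W$, and all $T\leftrightarrow X\leftrightarrow B$,
\begin{equation}\label{wide}
\big|\delta^{-1}I(T;B|E)-I_{\Lambda_\sigma}(T;Y)\big|\le\varepsilon(\delta).
\end{equation}
Here $Y$ is the output of $W$ with input $X$, and $T\leftrightarrow X\leftrightarrow Y$.

\textbf{Proof:} Consider first the open mode. For a position $r$, write $g=g(r)$. Let $Y_r$ equal $Y$ with probability $g/(g+\sigma)$, and an independent copy of $Y$ otherwise. Set
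\[
j_r(T)=(g+\sigma)I(T;Y_r)=\mathbb E\sum_yp(y)\,h_r\Big(\frac{p(y|T)}{p(y)}\Big),\qquad
h_r(x)=(gx+\sigma)\ln\frac{gx+\sigma}{g+\sigma}.
\]
Let $\ell_r(x)=\int_1^x[g-(\sigma/v)\ln(1+gv/\sigma)]\,dv/v$. The functions $h_r(x)$ and $x\ell_r(x)$ both vanish at $1$, and both have second derivative $g^2/(gx+\sigma)$. They thus differ by a multiple of $x-1$, which averages to zero. Since $\int\ell_r\,dr=\Lambda_\sigma$,
\begin{equation}\label{mix}
\int_\Omega j_r(T)\,dr=I_{\Lambda_\sigma}(T;Y).
\end{equation}
Data processing, and the bound of the Kullback-Leibler divergence (K-Ld) by the $\chi^2$-divergence, give
\begin{equation}\label{chi}
0\le j_r(T)\le j_r(X)\le\frac{g^2}{g+\sigma}\sum_{x,y}p(x|y)p(y|x)\le\frac{|\mathcal X|\,g^2}{g+\sigma}.
\end{equation}

The K-Ld between Poisson processes of intensities $\rho\,d\mu$ and $d\mu$ is $\int(\rho\ln\rho-\rho+1)\,d\mu$ [17]. Mutual information is at most the average K-Ld from any fixed output law. Choosing for that law the Poisson process of intensity $(g(r)+\sigma)p(y)$ yields
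\begin{equation}\label{up}
I(X;B)\le\delta\int_\Omega j_r(X)\,dr .
\end{equation}

Next, choose $A\subseteq\Omega$ with $m=\int_A(g+\sigma)\,dr<\infty$. If exactly one count falls in $A$, let $B'$ be its position and letter. Otherwise let $B'$ be blank. A sole count occurs at $dr$ with probability $\delta e^{-\delta m}(g+\sigma)\,dr$, independently of $(T,X)$, and its letter is then distributed as $Y_r$. Hence
\[
I(T;B')=\delta e^{-\delta m}\int_Aj_r(T)\,dr.
\]
Put $\zeta=\int_\Omega j_r(X)\,dr-e^{-\delta m}\int_Aj_r(X)\,dr$. By (\ref{up}),
\[
0\le I(T;B)-I(T;B')=I(T;B|B')\le I(X;B|B')\le\delta\zeta .
\]
By (\ref{mix}) and (\ref{chi}), $0\le I_{\Lambda_\sigma}(T;Y)-\delta^{-1}I(T;B')\le\zeta$ as well. The left side of (\ref{wide}) is therefore at most
\[
\zeta\le|\mathcal X|\Big[\int_{\Omega\setminus A}\frac{g^2\,dr}{g+\sigma}+\delta m\int_\Omega\frac{g^2\,dr}{g+\sigma}\Big].
\]
This is made arbitrarily small by choosing first $A$ and then $\delta$.

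In the secret mode, $I(T;B|E)=I(T;B)-I(T;E)$, and the second term has just been evaluated. The stray counts are independent of $(T,X)$ and of the direct counts, so the tagged observer may discard them. The same estimates with $\sigma=0$ and $j_r(T)=gI(T;Y)$ then give $\delta^{-1}I(T;B)\to(\int g\,dr)\,I(T;Y)$ uniformly. By (\ref{a}), the deformed logarithms of the two modes add up to $(\int g\,dr)\ln x$. Subtraction proves (\ref{wide}). \hfill$\square$

\subsection{Coding at a fixed slot duration}

\textbf{Lemma 3:} In problem (ii), every pair of nonnegative rates satisfying
\begin{equation}\label{reg}
\delta R_1\le I(X;B_1|E_1,T),\qquad\delta R_2\le I(T;B_2|E_2)
\end{equation}
for a finite $T\leftrightarrow X\leftrightarrow(B_1,B_2)$ lies in $\mathcal R^\delta$. Conversely, $\mathcal R^\delta$ lies in the closure of the set of pairs satisfying (\ref{reg}) for some, not necessarily finite, such $T$.

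\textbf{Proof:} All requirements depend only on the separate laws of $B_1^n$ and $B_2^n$ given the word. It may therefore be assumed that $B_2$ is obtained from $B_1$ by passing the letter of each count independently through $W$.

\textit{Achievability.} Consider first the memoryless channel with stray law fixed by $P$, and ignore the constraint on the composition. Put
\[
b_1=I(X;B_1|T),\quad e_1=I(X;E_1|T),\quad b_2=I(T;B_2),\quad e_2=I(T;E_2),\quad e_3=I(X;E_2|T)\le e_1 .
\]
The right sides of (\ref{reg}) are $b_1-e_1$ and $b_2-e_2$. Fix $\epsilon>0$, and measure rates per slot. Give $M_k$ the rate $(b_k-e_k-\epsilon)_+$. Introduce independent uniform dummy indices $J_k$ of rates $(e_k-\epsilon)_+$. Write $J_1=(J_1',J_1'')$, where $J_1''$ has rate $(e_3-\epsilon)_+$.

Draw words $t^n(m_2,j_2)$ independently from $\prod p(t_i)$. For each of them, draw words $x^n(m_2,j_2,m_1,j_1)$ independently from $\prod p(x_i|t_i)$. The total rate of layer $k$ is either zero or less than $b_k$, and $I(T;B_1)\ge b_2$. The packing lemma [4], applied to sufficiently fine finite quantizations of the outputs, shows that each of the following is decodable with vanishing mean error probability:
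\begin{itemize}
\item $(M_2,J_2)$ from $B_2^n$, and all four indices from $B_1^n$;
\item $J_2$ from $(E_2^n,M_2)$;
\item $J_1$ from $E_1^n$ and all other indices, and $J_1''$ from $E_2^n$ and all other indices.
\end{itemize}
Condition every information on the codebook. The chain rule and Fano's inequality give
\begin{align*}
I(M_1;E_1^n|M_2)&\le I(M_1,J_1;E_1^n|M_2,J_2)-I(J_1;E_1^n|M_1,M_2,J_2)\\
&\le ne_1-n(e_1-\epsilon)+o(n),\\
I(M_2;E_2^n)&\le I(M_1,J_1,M_2,J_2;E_2^n)-I(J_2;E_2^n|M_2)-I(J_1'';E_2^n|M_1,J_1',M_2,J_2)\\
&\le n(e_2+e_3)-n(e_2-\epsilon)-n(e_3-\epsilon)+o(n).
\end{align*}
The two leakages thus total at most $3n\epsilon+o(n)$.

To enforce the composition, let $n'=(1+\epsilon)n+O(1)$ be such that $n'P$ is integral. Call $x^n$ \textit{good} if each letter $x$ occurs in it at most $n'P(x)$ times. The transmitted word is good with probability tending to one. By Markov's inequality, some codebook has total leakage at most $6n\epsilon+o(n)$, together with vanishing probabilities of error and of a bad word.

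Extend each good word to length $n'$ and composition exactly $P$, by a padding that depends only on its composition $K$. Replace each bad word by one fixed padded word. On these words, (\ref{chan}) coincides with the memoryless channel, and the receivers ignore the padding. Given a good $K$, the padding reveals nothing about the messages. Given a bad $K$, the whole output reveals nothing. Each leakage therefore grows by at most $2H(K)=O(\ln n)$. Letting $\epsilon\to0$ slowly proves achievability.

\textit{Converse.} Fano's inequality and the leakage conditions give
\begin{equation}\label{fano}
n\delta R_1\le I(M_1;B_1^n|E_1^n,M_2)+o(n),\qquad n\delta R_2\le I(M_2;B_2^n|E_2^n)+o(n).
\end{equation}
It suffices to find variables $T_i\leftrightarrow X_i\leftrightarrow(B_{1,i},B_{2,i})$ with
\begin{equation}\label{single}
I(M_1;B_1^n|E_1^n,M_2)\le\sum_iI(X_i;B_{1,i}|E_{1,i},T_i),\qquad
I(M_2;B_2^n|E_2^n)\le\sum_iI(T_i;B_{2,i}|E_{2,i}).
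\end{equation}
In the open mode, take $T_i=(M_2,B_1^{i-1})$. Both bounds follow from the chain rule, because $B_2^{i-1}$ is obtained from $B_1^{i-1}$ by independent noise.

In the secret mode, let $L_i$ be the set of times and positions of the direct counts in slot $i$. The times of all counts are almost surely distinct, so $B_{k,i}$ is equivalent to $(E_{k,i},L_i)$ for $k=1,2$. Take $T_i=(M_2,E_1^{\setminus i},L^{i-1})$, where $\setminus i$ denotes all slots except $i$. Then
\begin{align*}
I(M_1;L^n|E_1^n,M_2)&=\sum_iI(M_1;L_i|E_{1,i},T_i)\le\sum_iI(X_i;L_i|E_{1,i},T_i),\\
I(M_2;L^n|E_2^n)&\le\sum_iI(M_2,E_2^{\setminus i},L^{i-1};L_i|E_{2,i})\le\sum_iI(T_i;L_i|E_{2,i}).
\end{align*}
The first line uses $(M_1,T_i)\leftrightarrow X_i\leftrightarrow B_{1,i}$. The second uses the fact that $E_2^{\setminus i}$ is obtained from $E_1^{\setminus i}$ by independent noise. This proves (\ref{single}).

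Finally, let $N$ be independent and uniform on $\{1,\dots,n\}$, and set $T=(N,T_N)$ and $X=X_N$. Then $X\sim P$, and (\ref{fano}) and (\ref{single}) yield (\ref{reg}) up to $o(1)$. \hfill$\square$

\subsection{The coding theorems}

\textbf{Theorem 1:} Let the gain profile be as in Section III-A, and let $\sigma>0$. In either mode, the wideband limits of problems (i)--(iii) exist and are
\begin{equation}
C(W)=C_{\Lambda_\sigma}(W),\qquad\mathcal R=\mathcal B_{\Lambda_\sigma},\qquad G(D)=I_{\Lambda_\sigma}(X;X)-R_{\Lambda_\sigma}(D).
\end{equation}
In particular, the noiseless channel on $m$ letters has capacity $C(\mathrm{id}_m)=\Lambda_\sigma(m)$.

\textbf{Proof:} Write $\Lambda=\Lambda_\sigma$. The Markov condition gives $I(X;B_1|E_1,T)=I(X;B_1|E_1)-I(T;B_1|E_1)$. Lemma 2, applied to the identity channel and to $W$, turns (\ref{reg}) into the inequalities defining $\mathcal B_\Lambda$, with errors at most $2\varepsilon(\delta)$ for every $T$. By Lemma 3, $\mathcal R^\delta\to\mathcal B_\Lambda$.

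For problem (i), let $K$ be the composition of the transmitted word. Then
\[
n\delta R\le I(M;B^n|E^n)+o(n)\le H(K)+I(M;B^n|E^n,K)+o(n),
\]
and $H(K)=O(\ln n)$. Given $K=P$, the channel is memoryless. The second bound in (\ref{single}) holds for any law of the message, so the conditional information is at most $nI(X;B|E)$, evaluated at $P$. Lemma 2 gives $C^\delta(W)\le C_\Lambda(W)+\varepsilon(\delta)$.

In the other direction, Lemma 3 with $T=X$ gives $C^\delta(W)\ge I_\Lambda(X;Y)-\varepsilon(\delta)$ for each positive rational $P$. Such $P$ suffice for the supremum, because $I_\Lambda(X;Y)$ is lower semicontinuous in $P$. Indeed, it is the sum of the nonnegative terms $p(x)p(y)[f(\rho)-f'(1)(\rho-1)]$, each of which is continuous where $p(x)p(y)>0$ and zero elsewhere.

For problem (iii), apply the converse of Lemma 3 with $M_2$ constant. The variable $T=(N,T_N)$ determines $\tilde X=\tilde x_N$, and $\mathbb E\Delta(X,\tilde X)\le D$. Hence $I_\Lambda(X;T)\ge R_\Lambda(D)$, and $G^\delta(D)\le I_\Lambda(X;X)-R_\Lambda(D)+2\varepsilon(\delta)$.

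For achievability, take $T=\tilde X$ with $\mathbb E\Delta<D'<D$, and omit $M_2$ and $J_2$. The single word $t^n$, extended arbitrarily, is the center of the ball. Declare a word bad also when its distortion from $t^n$ exceeds $nD'$, and append this flag to $K$. For small $\epsilon$, the padded good words have distortion at most $n'D$, and the remaining estimates are unchanged. Test channels with $\mathbb E\Delta<D$ are dense among those with $\mathbb E\Delta\le D$, and $I_\Lambda(X;\tilde X)$ is continuous in the test channel. This proves the formula for $G(D)$.

Lastly, concavity and monotonicity give $I_\Lambda(X;X)=\sum_xP(x)\Lambda(1/P(x))\le\Lambda(m)$, with equality for uniform $P$. \hfill$\square$

\textbf{Theorem 2:} Let $\Omega=\mathbb R^d$ with Lebesgue measure, and let $g(r)=|r|^{-\eta}$ with $d/2<\eta<d$. Put $q=d/\eta\in(1,2)$. In the open mode, for every $\sigma>0$,
\begin{equation}\label{exact}
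C(W)=a(\sigma)\,C_q(W),\qquad\mathcal R=a(\sigma)\,\mathcal B_q,\qquad G(D)=a(\sigma)\big[S_{q^*}(X)-R_q(D)\big],
\end{equation}
where $a(\sigma)=\pi\omega_d\,\sigma^{1-q}/|\sin\pi q|$. In particular, for every positive rational $P$ and every $\beta\ge0$,
\begin{equation}\label{support}
\max_{(R_1,R_2)\in\mathcal R}(R_1+\beta R_2)=a(\sigma)\Big[S_{q^*}(X)-\min_{p(\tilde x|x)}L^q_{gIB}\Big].
\end{equation}

\textbf{Proof:} The function $g$ is integrable near the origin because $\eta<d$, and $g^2$ is integrable at infinity because $2\eta>d$. Here $V(t)=\omega_dt^{-q}$, so that
\[
a(\sigma)=\omega_d\,\sigma^{1-q}\int_0^\infty\frac{w^{1-q}}{1+w}\,dw=\frac{\pi\omega_d\,\sigma^{1-q}}{|\sin\pi q|}.
\]
By (\ref{Lam}), $\Lambda_\sigma(x)=a(\sigma)\int_1^xv^{q-2}dv=a(\sigma)\ln_{q^*}(x)$. Now apply Theorem 1. \hfill$\square$

\textit{In units of $a(\sigma)$, the relevant information $I_q(\tilde X;Y)$ is the rate delivered to the receiver that sees only $Y$. The compression information $I_q(X;\tilde X)$ is the rate thereby taken from the receiver that sees $X$.} When nothing is taken from that receiver, its rate is the dual Tsallis entropy $S_{q^*}(X)$.

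\section{The Nonadditivity Parameter}

Theorem 2 uses an exact power law. It is now shown that the Tsallis form is forced on any profile whose capacities have a scaling limit. A positive function $F$ is \textit{regularly varying} with index $\kappa$, at $0$ or at $\infty$, if $F(x\sigma)/F(\sigma)\to x^\kappa$ there for every $x>0$.

\textbf{Theorem 3:} Fix a gain profile as in Section III-A, a mode, and one of the limits $\sigma\to0$ and $\sigma\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] The ratio $C(\mathrm{id}_m)/C(\mathrm{id}_2)$ converges for every integer $m\ge2$.
\item[(b)] For some $q$, the function $a(\sigma)$ is regularly varying with index $1-q$.
\end{enumerate}
When these hold, the limit in (a) is $\ln_{q^*}(m)/\ln_{q^*}(2)$. Moreover, $1\le q\le2$ in the open mode and $0\le q\le1$ in the secret mode. If $q>0$, then in problems (i)--(iii),
\begin{equation}\label{lim}
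\frac{C(W)}{a(\sigma)}\to C_q(W),\qquad\frac{\mathcal R}{a(\sigma)}\to\mathcal B_q,\qquad\frac{G(D)}{a(\sigma)}\to S_{q^*}(X)-R_q(D).
\end{equation}

\textbf{Proof:} Put $\lambda_\sigma=\Lambda_\sigma/a(\sigma)$, so that
\begin{equation}\label{ratio}
x\lambda_\sigma'(x)=\frac{a(\sigma/x)}{a(\sigma)},\qquad\frac{C(\mathrm{id}_m)}{C(\mathrm{id}_2)}=\frac{\lambda_\sigma(m)}{\lambda_\sigma(2)} .
\end{equation}
By (\ref{a}), in the open mode $a(\sigma)$ is nonincreasing and $\sigma a(\sigma)$ is nondecreasing. In the secret mode, $a(\sigma)$ is nondecreasing and $a(\sigma)/\sigma$ is nonincreasing. These facts give the stated ranges of $q$. They also show that $\ln\lambda_\sigma'(x)$ is a $2$-Lipschitz function of $\ln x$ that vanishes at $x=1$.

If (b) holds, then $\lambda'_\sigma(x)\to x^{q-2}$ locally uniformly. This gives (a) with the stated limit. For $q>0$, (\ref{lim}) follows from Theorem 1 and Lemma 1.

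Suppose that (a) holds. By the Arzel\`a-Ascoli theorem, every sequence of values of $\sigma$ has a subsequence along which $\lambda_\sigma'$ converges locally uniformly. Let $\lambda'$ be such a limit, with primitive $\lambda$ vanishing at $1$. Each $\lambda_\sigma'$ is completely monotone by (\ref{der}). Complete monotonicity passes to pointwise limits, so Bernstein's theorem [29] gives $\lambda'(x)=\int_{[0,\infty)}e^{-xv}\mu(dv)$ for a positive measure $\mu$. Consequently,
\[
\lambda(m+1)-\lambda(m)=\int_{[0,\infty)}e^{-mv}\,\frac{1-e^{-v}}v\,\mu(dv),\qquad m=1,2,\dots,
\]
where the fraction is $1$ at $v=0$. In the variable $e^{-v}$, these numbers are all the moments of a finite measure on $[0,1]$. They determine that measure, and hence $\mu$.

By (a), any two subsequential limits $\lambda$ are proportional on the positive integers. They are therefore proportional everywhere, and they are equal because $\lambda'(1)=1$. It follows from (\ref{ratio}) that $a(\sigma/x)/a(\sigma)$ converges for every $x$, to a continuous positive function $u(x)$. The identity
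\[
\frac{a(\sigma/(xy))}{a(\sigma)}=\frac{a(\sigma/(xy))}{a(\sigma/x)}\cdot\frac{a(\sigma/x)}{a(\sigma)}
\]
gives $u(xy)=u(x)u(y)$. Hence $u(x)=x^{q-1}$ for some $q$, which is (b). \hfill$\square$

The next theorem reads $q$ directly off the profile.

\textbf{Theorem 4:} Consider either the open mode with $\sigma\to\infty$ and $1<q<2$, or the secret mode with $\sigma\to0$ and $0<q<1$. The conditions of Theorem 3 hold with this $q$ if and only if $V(\sigma)$ is regularly varying with index $-q$ in the same limit. In that case (\ref{lim}) holds, with
\begin{equation}
a(\sigma)\sim\frac{\pi}{|\sin\pi q|}\,\sigma V(\sigma).
\end{equation}

\textbf{Proof:} Put $\alpha=|q-1|\in(0,1)$. In both cases, (\ref{a}) can be written as
\[
a(\sigma)=\int_0^\infty\frac{k(w)}{w+z}\,dw,\qquad z\to\infty .
\]
In the open mode, $z=\sigma$ and $k(w)=wV(w)$. In the secret mode, the substitution $t=1/w$ gives $z=1/\sigma$ and $k(w)=V(1/w)/w$. In both cases $k(z)=\sigma V(\sigma)$, and condition (b) states that the integral is regularly varying in $z$ with index $-\alpha$.

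Let $U(z)=\int_0^zk(w)\,dw$. Karamata's Tauberian theorem for Stieltjes transforms [28, Theorem 1.7.4] states that $\int dU(w)/(w+z)$ is regularly varying with index $-\alpha$ if and only if $U$ is regularly varying with index $1-\alpha$. The transform is then asymptotic to $\Gamma(\alpha)\Gamma(2-\alpha)U(z)/z$.

If $k$ is regularly varying with index $-\alpha$, then $U(z)\sim zk(z)/(1-\alpha)$ by Karamata's integration theorem [28, Section 1.5]. Conversely, suppose that $U$ is regularly varying with index $1-\alpha$. Write $k(w)=w^{\pm1}F(w)$ with $F$ monotone. For $b>0$, the difference $U(bz)-U(z)$ lies between $F(z)\int_z^{bz}w^{\pm1}dw$ and $F(bz)\int_z^{bz}w^{\pm1}dw$. Dividing by $U(z)$, letting $z\to\infty$, and then letting $b\to1$ from either side yields $zk(z)\sim(1-\alpha)U(z)$. Thus $k$ is regularly varying with index $-\alpha$, which is the asserted condition on $V$.

Finally, $\Gamma(\alpha)\Gamma(2-\alpha)/(1-\alpha)=\pi/\sin\pi\alpha=\pi/|\sin\pi q|$. \hfill$\square$

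For example, let $\Omega=\{r\in\mathbb R^d:|r|\ge1\}$ with Lebesgue measure, and let $g(r)=|r|^{-\eta}$ with $\eta>d$. Then $V(\sigma)\sim\omega_d\sigma^{-d/\eta}$ as $\sigma\to0$. \textit{The formulas (\ref{exact}) and (\ref{support}) therefore hold asymptotically, in the sense of (\ref{lim}), for the secrecy rates, again with $q=d/\eta$.} This covers every $q\in(0,1)$. At the other extreme, if $\int g^2dr<\infty$, dominated convergence gives $a(\sigma)\sim\int g^2dr/(2\sigma)$ in the open mode as $\sigma\to\infty$. All such profiles have $q=2$.

The additive duality also has a counterpart on the channel. Let $g$ be integrable, with $V$ regularly varying at infinity with index $-q$, where $1<q<2$. Replace $g$ by $1/g$ and $dr$ by $g^2dr$. This preserves the intensity of the direct counts and inverts their gains. The new volume function is $t\mapsto\int_{g<1/t}g^2dr$, which by Karamata's integration theorem is regularly varying at $0$ with index $-(2-q)$. An open channel with parameter $q$ thus becomes a secret channel with parameter $q^*$.

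\section{Conclusions and Discussions}

For Poisson channels with mean-field crosstalk, the Tsallis capacity, the nonadditive RD function, and the gIB tradeoff determine optimal rates of ordinary block codes, with matching converses. The identification is exact for $1<q<2$. For $0<q<1$ it is asymptotic and concerns weak secrecy. In both ranges, $q$ is the exponent with which the volume of the region of gain above $\sigma$ scales. No profile produces a limit with $q>2$.

It is suggested in [7] that gIB curves with parameter below one may enter the region forbidden to the B-G-S method. In the present model, the GMI in that range is a normalized \textit{difference} of two B-G-S informations, those of the tagged and the plain observer. A crossing of the two curves thus compares rates of different tasks, and no B-G-S limit is exceeded.

The theorems realize the bottleneck and the RD function through packing problems. Whether $I_q(X;\tilde X)$ is also the description rate of a natural lossy source code is not decided here. An exact realization for $q<1$ at a fixed crosstalk level likewise remains open.

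\end{document}
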